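Claude

*Autonomous unpublished manuscript*

Research Article

# Kakeya Sets and a Fractional Dahlquist Barrier for Stationary Over-Relaxed Proximal Point Algorithms in $L^p$

We study constant-step algorithms that apply the resolvent of an accretive mapping to a fixed affine combination of earlier resolvent values. The memory may be infinite, and over-relaxation and inertia are special cases. Let $1<p<\infty$, $p\ne2$. (1) If such an algorithm converges for all Lipschitz strongly accretive mappings on finite-dimensional $L^p$ spaces, then its relaxation factor and its order of accuracy are bounded by constants smaller than 2 that depend only on $p$. In Hilbert space both suprema equal 2. In particular, the classical ranges of over-relaxation and inertia contain parameters with periodic orbits in every infinite-dimensional $L^p$ space. (2) Explicit infinite-memory algorithms of order greater than 1 converge weakly for every m-accretive mapping with a zero in $L^p$, and the attainable order tends to 2 as $p\to2$. Thus the analogue of Dahlquist's order barrier in $L^p$ is not an integer. We do not determine its value.

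## 1. Introduction

The parameter ranges of the proximal point algorithm [1] are well understood in Hilbert space. Eckstein and Bertsekas [2] proved convergence for relaxation parameters in $(0,2)$, and Alvarez and Attouch [3] for inertial parameters in $[0,1/3)$. Attouch and Cabot [4] treated the two devices together, and Gu and Yang [5] computed optimal linear rates for the relaxed method. Following Pennanen [6] and Verma [7], Pan, Li and Xu [8] formulated the over-relaxed method in $q$-uniformly smooth Banach spaces, which include $L^p$ for $1<p<\infty$. Their convergence statement assumes a bounded orbit and a Lipschitz condition on the inverse at 0. It also assumes an inequality that ties the relaxation parameter to the step and to this Lipschitz constant. The unrelaxed method converges weakly in $L^p$ without such conditions [9, 10]. One may therefore ask how much over-relaxation is possible unconditionally in $L^p$, and whether memory can recover the Hilbert space range.

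These algorithms are multistep methods for $u'+M(u)\ni0$. The endpoints 2 and $1/3$ correspond to the trapezoidal rule and the two-step backward differentiation formula, both of order 2. Dahlquist showed that an A-stable linear multistep method has order at most 2 [11], and that A-stability yields nonlinear stability in inner product spaces [12]. Spijker [13] showed that unconditional contractivity in all norms limits the order to 1. In a fixed $L^p$ space with $p\neq2$, second-order methods can exhibit polynomial growth on linear problems [14]. Linear theory gives no obstruction below the endpoint, however: by Brenner and Thomée [15], for linear m-accretive mappings the relaxed iteration is power bounded for every parameter in $(0,2)$.

In this paper we show that nonlinear mappings force a gap that is uniform over all stationary algorithms with one resolvent evaluation per step. Let $a_p^*$ and $r_p^*$ be the suprema of the relaxation factors and of the orders of those algorithms that converge for all Lipschitz strongly accretive mappings on finite-dimensional $L^p$ spaces (Definition 2.3). We prove that

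$$1<a_p^*<2,\qquad 1<r_p^*<2\qquad(1<p<\infty,\ p\ne2),\tag{1.1}$$

and that both quantities tend to 2 as $p\to2$.

The upper bounds use a multiplier theorem of Kenig and Tomas [16], which rests on Fefferman's Kakeya set construction [17]. We turn an approximate solution of a dispersive equation into an exact periodic orbit of a strongly accretive mapping. Realizing a large gain by a perturbation is an idea familiar from converse small-gain theorems [18]; here the perturbation must be autonomous and memoryless. The lower bounds come from a discrete Hardy-type inequality. Throughout, we work with the case $A=I$, $F=0$, $\eta(x,y)=x-y$ of the framework in [8].

## 2. Preliminaries

Let $X$ be a real $L^p$ space, $1<p<\infty$, with generalized duality mapping $J_p(x)=|x|^{p-2}x$. Write $\ell_p^d$ for $\mathbb R^d$ with the $p$-norm. Given $M:X\to2^X$, the problem is to find $x\in X$ such that

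$$0\in M(x).\tag{2.1}$$

*Definition 2.1.* The mapping $M$ is *accretive* if

$$\langle y_1-y_2,J_p(x_1-x_2)\rangle\ge\mu\|x_1-x_2\|^p\qquad(y_i\in M(x_i))\tag{2.2}$$

holds with $\mu=0$, and *strongly accretive* if it holds with some $\mu>0$. An accretive mapping is *m-accretive* if $I+\rho M$ is onto for every $\rho>0$. Its resolvent $R_\rho=(I+\rho M)^{-1}$ is then nonexpansive.

A Lipschitz strongly accretive mapping $X\to X$ is m-accretive and has exactly one zero [19].

*Algorithm 2.2.* Fix $\rho>0$ and real *weights* $c=(c_j)_{j\ge1}$ with $\sum j|c_j|<\infty$ and $\sum c_j=1$. Given a bounded sequence $(u_n)_{n\le0}$, set

$$u_n=R_\rho\Big(\sum_{j\ge1}c_ju_{n-j}+e_n\Big)\qquad(n\ge1),\tag{2.3}$$

where $\sum\|e_n\|<\infty$. We call $(u_n)_{n\in\mathbb Z}$ an *orbit*, and an *exact orbit* if all $e_n=0$.

Put

$$(Ku)_n=u_n-\sum_jc_ju_{n-j},\qquad k(s)=1-\sum_jc_je^{-js}\quad(\operatorname{Re}s\ge0),\qquad h=\sum_jjc_j.\tag{2.4}$$

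Then (2.3) says that $e_n-(Ku)_n\in\rho M(u_n)$. The value of $\rho$ is immaterial below, since it can be absorbed into $M$.

*Definition 2.3.* The weights $c$

(i) have *relaxation factor* $a=1/h$, if $h\ne0$;

(ii) have *order* $r>0$, if $h\neq0$ and $k(s)=hs+O(s^{r+1})$ as $s\downarrow0$;

(iii) are *A-stable*, if $\operatorname{Re}k(s)>0$ for $\operatorname{Re}s>0$;

(iv) are *$p$-convergent*, if for every $d$ and every Lipschitz strongly accretive $M:\ell_p^d\to\ell_p^d$, every exact orbit converges to the zero of $M$;

(v) have a *$p$-cycle*, if some such $M$ has a nonconstant periodic exact orbit.

One step of (2.3) approximates the flow of $u'+M(u)\ni0$ over time $a\rho$, and (ii) is the usual order of consistency.

*Remark 2.4.* The relaxed inertial algorithm is

$$y_n=x_{n-1}+\alpha(x_{n-1}-x_{n-2}),\qquad u_n=R_\rho(y_n),\qquad x_n=(1-\lambda)y_n+\lambda u_n.\tag{2.5}$$

Its Hilbert space range [4] is

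$$0\le\alpha<1,\qquad 0<\lambda<\lambda^*(\alpha):=\frac{2(1-\alpha)^2}{2\alpha^2-\alpha+1}.\tag{2.6}$$

Note that $\lambda^*(0)=2$ and $\lambda^*(1/3)=1$. Assume (2.6), let $\chi(z)=(1+\alpha)z-\alpha z^2$, and define $c$ by $\sum c_jz^j=\lambda\chi/(1-(1-\lambda)\chi)$. With $z=e^{-s}$,

$$\frac1k=1-\lambda+\frac{\lambda}{1-\alpha}\Big(\frac1{1-z}-\frac\alpha{1-\alpha z}\Big),\qquad\operatorname{Re}\frac1k\ge1-\frac\lambda{\lambda^*(\alpha)}>0\quad(|z|<1).\tag{2.7}$$

Hence $1-(1-\lambda)\chi$ has no zero in the closed unit disc. The weights decay geometrically, are A-stable, and have $a=\lambda/(1-\alpha)$.

Taking generating functions shows that every sequence $(u_n)$ from (2.5) is an orbit with zero history and geometrically decaying $e_n$. Conversely, a nonconstant periodic exact orbit gives a nonconstant periodic solution of (2.5), with $y_n=\sum c_ju_{n-j}$.

**Lemma 2.5** (see [16]). *The function $(\xi_1^2-\xi_2+i)^{-1}$ is not a Fourier multiplier of $L^p(\mathbb R^2)$ for any $p\ne2$.*

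Let $\mathcal S_0$ be the set of Schwartz functions $\varphi(x,y)$ whose Fourier transform in $x$ belongs to $C_c^\infty(\mathbb R^2)$. It is dense in the Schwartz space, on which $1+\partial_y\pm i\partial_x^2$ is bijective. Up to reflection, conjugation and a constant factor, the inverse of this operator has the symbol in Lemma 2.5. Hence, for either sign,

$$\inf\{\|\varphi+\partial_y\varphi\pm i\partial_x^2\varphi\|_p:\varphi\in\mathcal S_0,\ \|\varphi\|_p=1\}=0\qquad(p\ne2).\tag{2.8}$$

The next lemma follows Dahlquist's approach [11].

**Lemma 2.6.** *All $p$-convergent weights are A-stable. For A-stable weights we have $0<a\le2$, and*

$$G(s):=\frac1{k(s)}-\frac as\tag{2.9}$$

*has positive real part for $\operatorname{Re}s>0$. Moreover, $G(s)/s$ is nonincreasing on $(0,\infty)$, and*

$$\frac s7\le G(s)\le\frac s6+\Big(1-\frac a2\Big)\coth\frac s2\qquad(0<s\le1).\tag{2.10}$$

*Proof.* Suppose that $\operatorname{Re}s_0>0$ and $\operatorname{Re}k(s_0)<0$. Let $\Sigma$ be the cyclic shift on $\ell_p^d$. For large $d$ there are $\mu>0$ and $\sigma\ge0$ such that $-k(s_0)=\mu+\sigma(1-e^{\pm2\pi i/d})$. This number is an eigenvalue of the strongly accretive mapping $\rho M=\mu I+\sigma(I-\Sigma)$. If $w$ is a corresponding eigenvector, the real and imaginary parts of $e^{ns_0}w$ are exact orbits, and one of them is unbounded. So $p$-convergence implies $\operatorname{Re}k\ge0$. Since $k(+\infty)=1$, the minimum principle gives A-stability.

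For A-stable weights, $1/k$ is the Herglotz integral, in the variable $z=e^{-s}$, of a probability measure $\nu$ on the circle. As $s\downarrow0$, we have $s/k(s)\to2\nu(\{1\})$ and $k(s)/s\to h$. Thus $h>0$ and $a=2\nu(\{1\})\le2$. Removing the atom gives

$$G(s)=a\Big(\frac12\coth\frac s2-\frac1s\Big)+G_0(s)=a\sum_{m\ge1}\frac{2s}{s^2+4\pi^2m^2}+G_0(s).$$

Here $\operatorname{Re}G_0\ge0$, and $(1-a/2)\tanh(s/2)\le G_0(s)\le(1-a/2)\coth(s/2)$ for $s>0$. The series has positive real part, is at most $s/12$ for $s>0$, and exceeds $0.08$ at $s=1$. This gives the upper bound in (2.10) and $G(1)\ge1/7$. Harnack's inequality in the half-plane shows that $G(s)/s$ is nonincreasing, and the lower bound follows. □

## 3. The Barrier for Over-Relaxed Proximal Point Algorithms

In this section $p\ne2$. We show that the lower bound in (2.10) improves by a fixed power of $s$. Write $[t]=\min\{1,|t|\}$.

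**Lemma 3.1.** *Let $Y$ be a normed space, and let $U,V:\mathbb R\to Y$ be $C^1$ curves of period $T\ge4$. Suppose that*

$$\|U(t)-U(t')\|\ge[t-t']\quad(|t-t'|\le T/2),\qquad\|V(t)\|,\ \|V'(t)\|\le\frac1{50}.\tag{3.1}$$

*Then there is a $\frac12$-Lipschitz mapping $\Psi:Y\to Y$ with $\Psi(U(t))=V(t)$ for all $t$.*

*Proof.* Let $\Gamma=U(\mathbb R)$. If $\operatorname{dist}(x,\Gamma)<1/10$, choose $t_0$ with $\|x-U(t_0)\|<1/10$ and put

$$\vartheta(x)=\min_{|t-t_0|\le1}\big(t+2\|x-U(t)\|\big)\pmod T.$$

The minimized expression is less than $t_0+1/5$ at $t=t_0$, and it always exceeds $t_0+|t-t_0|-1/5$. So every minimizer is within $2/5$ of $t_0$. Two admissible choices of $t_0$ differ by less than $1/5$ modulo $T$. Each of the two windows therefore contains the minimizers of the other, and $\vartheta$ is well defined. It is locally 2-Lipschitz, and $\vartheta(U(t))=t$.

Set $\Psi(x)=(1-20\operatorname{dist}(x,\Gamma))_+V(\vartheta(x))$, extended by zero. This mapping is locally Lipschitz with constant $22/50$ on all of $Y$, hence globally so. □

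**Lemma 3.2.** *Let $\omega$ be a real rational function that is not affine. For every sufficiently large $T$ there are finitely many numbers $\mu_\nu>0$, $b_\nu\in\mathbb R$ and functions*

$$f_\nu(x,y)=\sum_\xi f_{\nu,\xi}(y)e^{i\xi x},\qquad f_{\nu,\xi}\in C_c^\infty(\mathbb R),$$

*with the following properties. The sums run over finitely many positive $\xi\in(2\pi/T)\mathbb Z$ that are not poles of $\omega$. With*

$$g_\nu=f_\nu+\partial_yf_\nu+\mu_\nu^{-1}\big(i\omega(-i\partial_x)-b_\nu\partial_x\big)f_\nu,\tag{3.2}$$

*the tuples $f=(f_\nu)$ and $g=(g_\nu)$ satisfy*

$$\|f(\cdot+t,\cdot)-f\|\ge2[t]\quad(|t|\le T/2),\qquad\|g\|,\ \|\partial_xg\|<\frac1{100}.\tag{3.3}$$

*Here $\|f\|^p=\sum_\nu\int_0^T\int_{\mathbb R}|f_\nu|^p\,dy\,dx$.*

*Proof.* Choose a nondegenerate compact interval $\mathcal I\subset(0,\infty)$ on which $\omega$ has no pole and $\omega''$ has no zero. There is $\sigma\in(0,1/2]$ such that

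$$\frac1{|\mathcal I|}\int_{\mathcal I}|e^{it\theta}-1|^p\,d\theta\ge(3\sigma[t])^p\qquad(t\in\mathbb R).\tag{3.4}$$

Indeed, the left side is continuous, positive for $t\ne0$, and comparable to $|t|^p$ near 0. Its lower limit at infinity is at least 1, since $|e^{it\theta}-1|\ge1-\cos t\theta$.

Let $\varepsilon=\sigma/400$ and $P=1+\partial_y-i(\operatorname{sgn}\omega''|_{\mathcal I})\partial_x^2$. By (2.8), choose $\varphi\in\mathcal S_0$ with $\|\varphi\|_p=1$ and $\|P\varphi\|_p<\varepsilon/\max\{1,\max\mathcal I\}$. We first work on $\mathbb R^2$.

*Step 1: wave packets.* For $\theta\in\mathcal I$ and small $\delta>0$, put

$$\mu=\tfrac12|\omega''(\theta)|\delta^2,\qquad b=\omega'(\theta),\qquad\theta'=\frac{b\theta-\omega(\theta)}\mu,\qquad f^{\theta,\delta}=\delta^{1/p}e^{i\theta x+i\theta'y}\varphi(\delta x,y).$$

This function has norm 1. Its image under (3.2) has the form $g^{\theta,\delta}=\delta^{1/p}e^{i\theta x+i\theta'y}\psi_\delta(\delta x,y)$. As $\delta\to0$,

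$$\mu^{-1}\big(\omega(\theta+\delta\zeta)-\omega(\theta)-b\delta\zeta\big)\to(\operatorname{sgn}\omega''(\theta))\zeta^2$$

locally uniformly in $\zeta$, together with all derivatives. Hence $\psi_\delta\to P\varphi$ in the Schwartz space. For all small $\delta$ we obtain

$$\|g^{\theta,\delta}\|_p,\ \|\partial_xg^{\theta,\delta}\|_p<\varepsilon.\tag{3.5}$$

By the triangle inequality, we also have

$$\|f^{\theta,\delta}(\cdot+t,\cdot)-f^{\theta,\delta}\|_p\ge|e^{it\theta}-1|-\delta|t|\,\|\partial_x\varphi\|_p.\tag{3.6}$$

*Step 2: separation of translates.* Let $f_0$ be one packet satisfying (3.5). Choose $T_0\ge1$ so that $f_0$ has norm less than $1/8$ outside the strip $|x|<T_0/2$. Restricting to that strip gives $\|f_0(\cdot+t,\cdot)-f_0\|_p>3/4$ for $|t|\ge T_0$.

The function $|e^{it\theta}-1|/[t]$ extends continuously to $[-T_0,T_0]\times\mathcal I$. So Riemann sums for (3.4) give $\theta_1,\dots,\theta_m\in\mathcal I$ with

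$$\frac1m\sum_{\nu=1}^m|e^{it\theta_\nu}-1|^p\ge(2\sigma[t])^p\qquad(|t|\le T_0).$$

Let $f_\nu=m^{-1/p}f^{\theta_\nu,\delta}$, where $\delta$ is so small that (3.5) holds for each $\theta_\nu$ and $\delta T_0\|\partial_x\varphi\|_p\le\sigma/2$. By (3.6) and Minkowski's inequality, $f=(f_0,\dots,f_m)$ satisfies $\|f(\cdot+t,\cdot)-f\|\ge\frac32\sigma[t]$ for $|t|\le T_0$. Also $\|g\|,\|\partial_xg\|<2\varepsilon$.

*Step 3: periodization.* Replace $f$ by $\sum_{n\in\mathbb Z}f(x+nT,y)$. By Poisson summation this has the required form, and periodization commutes with (3.2). As $T\to\infty$, the norm of a periodized function tends to its norm on $\mathbb R^2$, uniformly on bounded subsets of the Schwartz space. We apply this to $g$, to $\partial_xg$, and to $(f(\cdot+t,\cdot)-f)/[t]$ for $0<|t|\le T_0$. For $T_0\le|t|\le T/2$, the strip argument of Step 2 still applies when $T$ is large.

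Thus $\|f(\cdot+t,\cdot)-f\|\ge\sigma[t]$ for $|t|\le T/2$, and $\|g\|,\|\partial_xg\|<2\varepsilon$. Multiplying $f$ by $2/\sigma$ gives (3.3). □

**Lemma 3.3.** *Let $(c^l)$ be a sequence of weights, with functions $k_l$ as in (2.4). Suppose that $0<\tau_l\to0$, $A_l>0$, $B_l\in\mathbb R$, and*

$$A_lk_l(i\tau_l\xi)-iB_l\xi\to i\omega(\xi)\quad\text{for almost every }\xi>0,\tag{3.7}$$

*where $\omega$ is a real rational function that is not affine. Then $c^l$ has a $p$-cycle for all large $l$.*

*Proof.* For almost every $T$, the convergence (3.7) holds at all positive multiples of $2\pi/T$. Fix such a $T\ge4$, large enough for Lemma 3.2, and take $f_\nu,\mu_\nu,b_\nu$ from that lemma. Only finitely many frequencies occur in $f$. Hence, for large $l$, (3.3) remains true when $g_\nu$ is replaced by

$$f_\nu+\Big(\partial_y-\frac{B_l+b_\nu}{\mu_\nu}\partial_x\Big)f_\nu+\frac{A_l}{\mu_\nu}\Big(f_\nu-\sum_jc_j^lf_\nu(\cdot-j\tau,\cdot)\Big)\tag{3.8}$$

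with $\tau=\tau_l$. Fix such an $l$. Since $k_l$ is continuous, we may change $\tau$ slightly so that $\tau/T$ is a rational number in $(0,1/2)$.

Regard $y$ as periodic, with a period longer than all the supports, and put a uniform rectangular grid on the resulting torus. Let $Y$ be the real space of tuples of $\mathbb R^2$-valued grid functions. Its norm is the $p$-norm of all real coordinates, multiplied by the $p$th root of the cell area. Identify $\mathbb C$ with $\mathbb R^2$; the modulus and the $p$-norm differ by a factor of at most $\sqrt2$.

Discretize the constant-coefficient vector field in (3.8) by upwind differences. This gives a block diagonal operator $L$ on $Y$ whose blocks have the form $\sigma_1(I-\Sigma_1)+\sigma_2(I-\Sigma_2)$, with $\sigma_i\ge0$ and grid shifts $\Sigma_i$. In particular, $L$ is accretive. Let $\Lambda$ multiply the $\nu$th block by $\mu_\nu$. Let $U(t)$ be the restriction of $f(\cdot+t,\cdot)$ to the grid, and set

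$$V(t)=U(t)+LU(t)+A_l\Lambda^{-1}\Big(U(t)-\sum_jc_j^lU(t-j\tau)\Big).\tag{3.9}$$

As the mesh tends to zero, the difference quotients and Riemann sums converge uniformly in $t$. The same holds for the norms of $(U(t)-U(t'))/[t-t']$, $0<|t-t'|\le T/2$, since the sampled functions form a bounded equicontinuous family. So (3.1) holds on a fine enough grid.

Take $\Psi$ from Lemma 3.1 and define

$$\rho M=A_l^{-1}\Lambda(I+L-\Psi).$$

Let $X$ be $Y$ with the new norm $\|x\|_X^p=\sum_\nu\mu_\nu^{-1}\|x_\nu\|_Y^p$. It is isometric to some $\ell_p^d$. The weights in this norm cancel $\Lambda$ in the duality pairing. Thus, for $w=x-x'$,

$$A_l\rho\,\langle Mx-Mx',J_p^X(w)\rangle=\langle w+Lw-\Psi x+\Psi x',J_p^Y(w)\rangle\ge\tfrac12\|w\|_Y^p\ge\tfrac12\min_\nu\mu_\nu\,\|w\|_X^p.$$

So $M$ is Lipschitz and strongly accretive on $X$. By (3.9), the sequence $u_n=U(n\tau)$ satisfies $\rho M(u_n)=-(Ku)_n$. It is periodic because $\tau/T$ is rational, and nonconstant by (3.1). □

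**Theorem 3.4.** *Let $1<p<\infty$, $p\ne2$. There are $\delta_p>0$ and $\gamma_p\in(0,1)$ such that*

$$\frac1{k(s)}-\frac as\ge\delta_p\,s^{\gamma_p}\qquad(0<s\le1)\tag{3.10}$$

*for all A-stable weights without a $p$-cycle. In particular, (3.10) holds for all $p$-convergent weights.*

*Proof.* We claim that there is $\varepsilon\in(0,1/2]$, depending only on $p$, such that all these weights satisfy

$$G(2\tau)\le(2-\varepsilon)G(\tau)\qquad(0<\tau\le\varepsilon).\tag{3.11}$$

Suppose not. By Lemma 2.6, there are A-stable weights $c^l$ without a $p$-cycle and numbers $\tau_l\to0$ such that $G_l(2\tau_l)/G_l(\tau_l)\to2$. Put

$$\widetilde G_l(s)=\frac{G_l(\tau_ls)}{G_l(\tau_l)},\qquad W_l(\zeta)=\frac{\widetilde G_l(s)-1}{\widetilde G_l(s)+1},\quad\text{where }s=\frac{1+\zeta}{1-\zeta}.$$

Each $W_l$ maps the unit disc to itself, $W_l(0)=0$, and $W_l(1/3)\to1/3$. By Montel's theorem and the Schwarz lemma, $W_l(\zeta)\to\zeta$ locally uniformly. Consequently,

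$$\|W_l-\zeta\|_{H^2}^2\le2-2\operatorname{Re}W_l'(0)\to0.$$

Along a subsequence, the nontangential boundary values therefore satisfy $\widetilde G_l(i\xi)\to i\xi$ for almost every $\xi$.

Let $\kappa_l=\tau_lG_l(\tau_l)/a_l>0$. By (2.9),

$$\frac{a_l}{\tau_l}k_l(\tau_ls)=\frac s{1+\kappa_ls\widetilde G_l(s)}.$$

Since $k_l$ is continuous on the closed half-plane, this identity holds almost everywhere on the imaginary axis. Pass to a further subsequence with $\kappa_l\to\kappa\in[0,\infty]$. Then (3.7) holds with the following choices:

| Case | $A_l$ | $B_l$ | $\omega(\xi)$ |
|---|---|---|---|
| $\kappa=0$ | $a_l/(\tau_l\kappa_l)$ | $1/\kappa_l$ | $\xi^3$ |
| $0<\kappa<\infty$ | $a_l/\tau_l$ | $0$ | $\xi/(1-\kappa\xi^2)$ |
| $\kappa=\infty$ | $a_l\kappa_l/\tau_l$ | $0$ | $-1/\xi$ |

In each case Lemma 3.3 produces a $p$-cycle. This contradiction proves (3.11).

Set $\gamma_p=\log_2(2-\varepsilon)$ and $\delta_p=\varepsilon/7$. For $\varepsilon<s\le1$, (3.10) follows from (2.10). For $s\le\varepsilon$, choose $m$ with $\varepsilon<2^ms\le2\varepsilon\le1$. Then (3.11) and (2.10) give $G(s)\ge2^{-m\gamma_p}G(2^ms)\ge\delta_ps^{\gamma_p}$. □

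**Corollary 3.5.** *Let $1<p<\infty$, $p\ne2$. There is $\bar a_p<2$ such that all $p$-convergent weights have relaxation factor at most $\bar a_p$ and order at most $1+\gamma_p<2$. If also $\sum j^3|c_j|<\infty$, the order is at most 1.*

*Proof.* Fix $s\in(0,1]$ with $s/6\le\delta_ps^{\gamma_p}/2$. By (2.10) and (3.10), $2-a\ge\delta_ps^{\gamma_p}\tanh(s/2)$.

If the weights have order $r$, then $G(s)=(hs-k(s))/(hsk(s))=O(s^{r-1})$, so $r-1\le\gamma_p$. If the third moment is finite, Taylor's formula shows that any order greater than 1 implies order 2. □

**Corollary 3.6.** *Let $1<p<\infty$, $p\ne2$, and $0\le\alpha_0<1$. There is $\delta\in(0,1)$ with the following property. Suppose that*

$$0\le\alpha\le\alpha_0,\qquad(1-\delta)\lambda^*(\alpha)<\lambda<\lambda^*(\alpha).$$

*Then, for every $\rho>0$ and every infinite-dimensional $L^p$ space $X$, there is a Lipschitz strongly accretive mapping on $X$ for which (2.5) has a nonconstant periodic solution.*

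*Proof.* By (2.7), $G(s)\le1-\lambda/\lambda^*(\alpha)+Cs$ for $0<s\le1$, where $C$ depends only on $\alpha_0$. For small $\delta$ this contradicts (3.10) at a suitable fixed $s$. So there is a $p$-cycle, for some $M$ on $\ell_p^d$.

Using disjointly supported functions, identify $\ell_p^d$ with the range of a norm-one projection $\Pi$ on $X$. Put $\widetilde M=M\Pi+N(I-\Pi)$ with $N>0$, and let $w=x-x'$. The second summand is accretive. By uniform continuity of $J_p$ on the unit ball, the first summand satisfies (2.2) with a positive constant whenever $\|w-\Pi w\|\le\varepsilon\|w\|$, for some fixed $\varepsilon>0$.

For the remaining $w$, uniform convexity gives $\|\Pi w\|\le\|(w+\Pi w)/2\|\le(1-\varepsilon')\|w\|$ with a fixed $\varepsilon'>0$. Hence $\langle w-\Pi w,J_p(w)\rangle\ge\varepsilon'\|w\|^p$. Since $M$ is Lipschitz, $\widetilde M$ is strongly accretive for large $N$. It extends $M$, so Remark 2.4 finishes the proof. □

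*Remark 3.7.* The corollary covers pure over-relaxation with $\lambda$ just below 2, and pure inertia with $\alpha$ just below $1/3$. In these examples the orbit is bounded and $M^{-1}$ is globally Lipschitz. Some restriction on the parameters, such as condition (3.22) of [8], is therefore unavoidable in $L^p$ even within the Hilbert space range.

## 4. Over-Relaxed Proximal Point Algorithms of Fractional Order

We now show that the barrier is higher than 1. Here $1<p<\infty$ is arbitrary. As in the Stroock–Varopoulos inequality, we compare $L^p$ energies with quadratic ones through the Mazur map $\Phi(u)=|u|^{p/2}\operatorname{sgn}u$. For real arguments put

$$D(u',u)=\frac p{2(p-1)}\big(|u'|^p-|u|^p-pJ_p(u)(u'-u)\big),\qquad t(w',w)=\frac{|w'-w|}{\max\{|w'|,|w|\}}\in[0,2],$$

with $t(0,0)=0$.

**Lemma 4.1.** *There are $m_p\in(0,1/2]$ and $\eta_p\ge0$ such that, for $w=\Phi(u)$ and $w'=\Phi(u')$,*

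$$D(u',u)\ge2m_p(w'-w)^2,\qquad|D(u',u)-(w'-w)^2|\le\eta_p\,t(w',w)(w'-w)^2.\tag{4.1}$$

*They can be chosen so that $m_p\to1/2$ and $\eta_p\to0$ as $p\to2$.*

*Proof.* The ratio $D(u',u)/(w'-w)^2$ is even and homogeneous of degree zero in $(w',w)$. Off the diagonal it is positive and jointly continuous in $(p,w',w)$. For $w=1$ and $w'$ near 1 it equals

$$\frac p{2(p-1)}\cdot\frac{w'^2-1-p(w'^{2/p}-1)}{(w'-1)^2}.$$

This is jointly analytic in $(p,w')$ and has value 1 at $w'=1$. For $p=2$ the ratio is identically 1. The assertions follow by compactness. □

For a real sequence $(u_n)_{n\in\mathbb Z}$ with finitely many nonzero increments, let $w_n=\Phi(u_n)$ and

$$E_j=j^{-2}\sum_nD(u_{n-j},u_n),\qquad H_j=j^{-2}\sum_n(w_n-w_{n-j})^2.$$

The Cauchy–Schwarz inequality and the parallelogram law give

$$H_j\le H_1,\qquad H_j-H_{2j}=(2j)^{-2}\sum_n(w_{n+j}-2w_n+w_{n-j})^2.\tag{4.2}$$

*Definition 4.2.* The weights $c$ are *$p$-dissipative* if $h>0$ and there is $\kappa>0$ such that every such sequence satisfies

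$$\sum_jj^2c_jE_j\ge\kappa(H_1-H_2).\tag{4.3}$$

*Algorithm 4.3.* Let $0<\gamma<1$ and $\beta=2^{-\gamma}$. Use Algorithm 2.2 with the weights given by

$$u_n=R_\rho\bigg(\frac{4-\beta}3\Big(u_{n-1}-(1-\beta)\sum_{m\ge1}\beta^{m-1}4^{-m}u_{n-2^m}\Big)+e_n\bigg).\tag{4.4}$$

Summing geometric series gives $\sum c_j=1$, $\sum j^2c_j=0$ and $a=3(2-\beta)/(4-\beta)>1$. Therefore

$$|k(s)-hs|=\Big|\sum_jc_j\big(e^{-js}-1+js-\tfrac12j^2s^2\big)\Big|\le Cs^2\sum_{m\ge0}\beta^m\min\{1,2^ms\}=O(s^{2+\gamma}).$$

So this algorithm has order $1+\gamma$.

**Lemma 4.4.** *The following weights are $p$-dissipative:*

(i) *those of Algorithm 4.3, for fixed $p\in(1,\infty)$ and all sufficiently small $\gamma>0$;*

(ii) *those of Algorithm 4.3, for fixed $\gamma\in(0,1)$ and all $p$ sufficiently close to 2;*

(iii) *those of Remark 2.4, for fixed $(\alpha,\lambda)$ satisfying (2.6) and all $p$ sufficiently close to 2.*

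*Proof.* Put $\Theta_j=j^{-2}\sum_nt(w_{n-j},w_n)(w_n-w_{n-j})^2$ and $Q=m_p^{-1/2}\ge1$.

*Step 1: comparison of scales.* Let $\Delta_i=w_i-w_{i-1}$, $\Delta=w_j-w_0$ and $t=t(w_0,w_j)$. We claim that

$$\sum_{i=1}^j\big(D(u_{i-1},u_i)-m_p\Delta_i^2\big)\ge\frac1j(1-m_p-4Q\eta_pt)\Delta^2.\tag{4.5}$$

Each summand is at least $m_p\Delta_i^2$. So we may assume that the right side is positive and that $|\Delta_i|\le Q|\Delta|$ for all $i$.

Consider the steps whose segments, from $w_{i-1}$ to $w_i$, meet the segment from $w_0$ to $w_j$. Their lengths add up to at least $|\Delta|$. For each of them, $t(w_{i-1},w_i)\le4Qt$. This is clear if $t\ge1/2$. If $t<1/2$, it holds because every point between $w_0$ and $w_j$ has modulus at least $\frac12\max\{|w_0|,|w_j|\}$. Applying (4.1) and the Cauchy–Schwarz inequality to these steps proves (4.5).

Summing (4.5) over all windows of length $j$ gives $E_1-m_pH_1\ge(1-m_p)H_j-4Q\eta_p\Theta_j$. Since $E_j\le H_j+\eta_p\Theta_j$, we get

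$$E_1-E_j\ge m_p(H_1-H_j)-5Q\eta_p\Theta_j.\tag{4.6}$$

*Step 2: a Hardy-type inequality.* This estimate is in the spirit of the work of Bourdaud and Meyer [20] on Sobolev exponents below $3/2$. Fix $\beta_0\in(1/2,\beta)$. Choose $\sigma,\varepsilon\in(0,1)$ with $(1+\varepsilon)^22^{-\sigma}\le\beta_0$, and let

$$F(x,y)=|x-y|^{1+\sigma}\Big|\int_x^y|w|^{-\sigma}\,dw\Big|.$$

Then $\frac12t(x,y)(x-y)^2\le F(x,y)\le\frac2{1-\sigma}(x-y)^2$. Moreover, with $C_0$ depending only on $\beta_0$,

$$F(x,z)+F(z,y)\le\tfrac12\beta_0F(x,y)+C_0(x-2z+y)^2.\tag{4.7}$$

To see this, suppose first that $|x-2z+y|\le\varepsilon|x-y|$. Then $z$ lies between $x$ and $y$, so the two integrals add up, and $|x-z|,|z-y|\le\frac{1+\varepsilon}2|x-y|$. In the opposite case both distances are at most $|x-2z+y|/\varepsilon$, and the upper bound for $F$ applies.

Let $F_j=j^{-2}\sum_nF(w_{n-j},w_n)$, which is bounded in $j$. By (4.7) and (4.2), $F_j\le\beta_0F_{2j}+2C_0(H_j-H_{2j})$. Take $j=2^m$, multiply by $\beta^m$ and sum. Since $\Theta_j\le2F_j$,

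$$\sum_{m\ge0}\beta^m\Theta_{2^m}\le\frac{4C_0\beta}{\beta-\beta_0}B,\qquad B:=\sum_{m\ge0}\beta^m(H_{2^m}-H_{2^{m+1}})\ge H_1-H_2.\tag{4.8}$$

*Step 3: conclusion.* We have $(1-\beta)\sum_{m\ge1}\beta^{m-1}(H_1-H_{2^m})=B$. So (4.6) and (4.8) give, for the weights in (4.4),

$$\frac3{4-\beta}\sum_jj^2c_jE_j=(1-\beta)\sum_{m\ge1}\beta^{m-1}(E_1-E_{2^m})\ge\Big(m_p-\frac{20C_0Q\eta_p(1-\beta)}{\beta-\beta_0}\Big)B.$$

For (i), take $\beta_0=3/4$ and $\beta$ close to 1. For (ii), fix $\beta_0$ and let $p\to2$. In both cases the last bracket is positive.

For (iii), the formula $k=(1-z)(1-\alpha z)/(1-(1-\lambda)\chi)$ and (2.7) give

$$\operatorname{Re}k(i\xi)=|k(i\xi)|^2\operatorname{Re}\frac1{k(i\xi)}\ge\kappa_0(1-\cos\xi)\qquad(0<|\xi|\le\pi)$$

for some $\kappa_0>0$. Plancherel's theorem, applied to $(w_n-w_{n-1})$, yields $\sum j^2c_jH_j\ge\kappa_0H_1$. Since $|E_j-H_j|\le2\eta_pH_1$, (4.3) follows once $2\eta_p\sum j^2|c_j|<\kappa_0$. □

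**Theorem 4.5.** *Let $X$ be a real $L^p$ space, $1<p<\infty$, let $M:X\to2^X$ be m-accretive with a zero, and let $c$ be $p$-dissipative. Then every orbit of Algorithm 2.2 converges weakly to a solution of (2.1). The convergence is strong if $M^{-1}$ is Lipschitz continuous at 0, that is, if there are a zero $x^*$ and a constant $C$ with $\|x-x^*\|\le C\|v\|$ whenever $v\in M(x)$ is sufficiently small. In particular, $c$ is $p$-convergent.*

*Proof.* For scalars,

$$p(u-u')J_p(u)=|u|^p-|u'|^p+\frac{2(p-1)}pD(u',u).$$

Apply this pointwise, sum, and integrate, using (4.2) and (4.3). For every $X$-valued sequence $(d_n)$ with finitely many nonzero increments, we obtain

$$\sum_n\langle(Kd)_n,J_p(d_n)\rangle\ge\frac hp\big(\|d_{+\infty}\|^p-\|d_{-\infty}\|^p\big)+\kappa'\sum_n\|\Phi(d_{n+1})-2\Phi(d_n)+\Phi(d_{n-1})\|_2^2,\tag{4.9}$$

where $\kappa'>0$. The sums converge absolutely because $\sum j|c_j|<\infty$. Write $v_n=e_n-(Ku)_n\in\rho M(u_n)$.

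*Step 1: boundedness and asymptotic regularity.* Let $z$ be a zero of $M$. In (4.9) take $d_n=u_n-z$ for $1\le n\le N$, and $d_n=0$ otherwise. For $1\le n\le N$,

$$(Kd)_n=-v_n+e_n+\sum_{j\ge n}c_j(u_{n-j}-z).$$

By accretivity, the left side of (4.9) is at most $S\max_{1\le n\le N}\|u_n-z\|^{p-1}$, where

$$S=\sum_n\|e_n\|+\sup_{n\le0}\|u_n-z\|\sum_jj|c_j|.$$

The term $n=N+1$ on the right equals $\kappa'\|u_N-z\|^p$. Taking $N$ at the successive maxima of $\|u_N-z\|$, we find $\sup_{n\ge1}\|u_n-z\|\le S/\kappa'$.

Letting $N\to\infty$ now shows that the second differences of the bounded sequence $w_n=\Phi(u_n-z)$ tend to zero in $L^2$. Hence $j(w_{n+1}-w_n)=w_{n+j}-w_n+o(1)$ for each fixed $j$, and so $w_{n+1}-w_n\to0$. The inverse Mazur map is uniformly continuous on bounded sets [21]. Thus $u_{n+1}-u_n\to0$, and therefore $v_n\to0$.

This proves the assertion on strong convergence. Also $\|u_n-R_\rho u_n\|\le\|v_n\|\to0$. By Browder's demiclosedness principle [19], every weak cluster point of $(u_n)$ is a zero of $M$.

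*Step 2: comparison of orbits.* For a bounded sequence $d$, put

$$\operatorname{osc}_m(d)=\sum_{i\ge1}\Big(\sum_{j>i}|c_j|\Big)\|d_{m-i}-d_m\|.$$

This tends to zero as $m\to\infty$ if $d_{n+1}-d_n\to0$.

Let $u,u'$ be bounded sequences satisfying (2.3) for $n>m$, with summable errors $e_n,e_n'$, and let $d=u-u'$. Apply (4.9) to the sequence $\tilde d$ that equals $d_m$ for $n\le m$, $d_n$ for $m\le n\le N$, and $d_N$ for $n\ge N$. The terms with $n\le m$ on the left vanish. For $m<n\le N$,

$$(K\tilde d)_n=e_n-e_n'-(v_n-v_n')+\sum_{j>n-m}c_j(d_{n-j}-d_m).$$

Finally, $\sum_{n>N}\|(K\tilde d)_n\|\le\operatorname{osc}_N(\tilde d)$, which tends to zero by Step 1. Accretivity therefore gives

$$\limsup_{N\to\infty}\|d_N\|^p\le\|d_m\|^p+\frac ph\sup_n\|d_n\|^{p-1}\Big(\operatorname{osc}_m(d)+\sum_{n>m}\|e_n-e_n'\|\Big).\tag{4.10}$$

Taking $u'$ constant shows that $\lim\|u_n-z\|$ exists for every zero $z$.

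*Step 3: uniqueness of the cluster point.* We adapt Reich's argument [10]. Let $z_1,z_2$ be weak cluster points, let $\ell=\lim\|u_n-z_1\|$, and fix $0<t<1$. Put $y_n=tu_n+(1-t)z_1$. Let $u^m$ equal $y_m$ for $n\le m$ and satisfy (2.3) without errors for $n>m$. By Step 1 these sequences are uniformly bounded. By (4.10), as $m\to\infty$,

$$\limsup_N\|u_N^m-z_1\|\le t\ell+o(1),\qquad\limsup_N\|u_N^m-u_N\|\le(1-t)\ell+o(1).$$

Uniform convexity gives $\limsup_N\|u_N^m-y_N\|=o(1)$. Since (4.10) also gives $\limsup_N\|u_N^m-z_2\|\le\|y_m-z_2\|$, the limit of $\|y_n-z_2\|$ exists. Uniformly in $n$, as $t\downarrow0$,

$$\|y_n-z_2\|^p=\|z_1-z_2\|^p+pt\langle u_n-z_1,J_p(z_1-z_2)\rangle+o(t).$$

Hence $\langle u_n,J_p(z_1-z_2)\rangle$ converges. Evaluating the limit along subsequences that converge weakly to $z_1$ and to $z_2$ gives $z_1=z_2$. □

**Corollary 4.6.** *Let $a_p^*$ and $r_p^*$ be the suprema of the relaxation factors and of the orders of all $p$-convergent weights. For $1<p<\infty$, $p\ne2$,*

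$$1<a_p^*<2,\qquad1<r_p^*<2.$$

*Moreover, $a_2^*=r_2^*=2$, and $a_p^*,r_p^*\to2$ as $p\to2$.*

*Proof.* The strict upper bounds are Corollary 3.5. The strict lower bounds follow from Lemma 4.4(i) and Theorem 4.5. The limits follow from Lemma 4.4(ii), and from Lemma 4.4(iii) with $\alpha=0$.

For $p=2$, Lemma 2.6 bounds both quantities by 2, and Lemma 4.4(iii) gives $a_2^*=2$. The weights $c_1=4/3$, $c_2=-1/3$ have order 2, and they satisfy (4.3) because $E_j=H_j$. □

The case $p=2$ recovers the range of [2] and the barrier of [11]. For $p\ne2$, the constants in Theorem 3.4 come from a compactness argument, and the values of $a_p^*$ and $r_p^*$ are not determined here.

## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[2] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming*, vol. 55, pp. 293–318, 1992.

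[3] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[4] H. Attouch and A. Cabot, "Convergence of a relaxed inertial proximal algorithm for maximally monotone operators," *Mathematical Programming*, vol. 184, pp. 243–287, 2020.

[5] G. Gu and J. Yang, "On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems," arXiv:1905.04537, 2019.

[6] T. Pennanen, "Local convergence of the proximal point algorithm and multiplier methods without monotonicity," *Mathematics of Operations Research*, vol. 27, pp. 170–191, 2002.

[7] R. U. Verma, "A general framework for the over-relaxed A-proximal point algorithm and applications to inclusion problems," *Applied Mathematics Letters*, vol. 22, pp. 698–703, 2009.

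[8] X. B. Pan, H. G. Li, and A. J. Xu, "The over-relaxed A-proximal point algorithm for general nonlinear mixed set-valued inclusion framework," *Fixed Point Theory and Applications*, vol. 2011, 2011.

[9] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[10] S. Reich, "Weak convergence theorems for nonexpansive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 67, pp. 274–276, 1979.

[11] G. Dahlquist, "A special stability problem for linear multistep methods," *BIT*, vol. 3, pp. 27–43, 1963.

[12] G. Dahlquist, "G-stability is equivalent to A-stability," *BIT*, vol. 18, pp. 384–401, 1978.

[13] M. N. Spijker, "Contractivity in the numerical solution of initial value problems," *Numerische Mathematik*, vol. 42, pp. 271–290, 1983.

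[14] P. Brenner, V. Thomée, and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Mathematics, vol. 434, Springer, 1975.

[15] P. Brenner and V. Thomée, "On rational approximations of semigroups," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 683–694, 1979.

[16] C. E. Kenig and P. A. Tomas, "$L^p$ behavior of certain second order partial differential operators," *Transactions of the American Mathematical Society*, vol. 262, pp. 521–531, 1980; see also "On conjectures of Rivière and Strichartz," *Bulletin of the American Mathematical Society (N.S.)*, vol. 1, pp. 694–697, 1979.

[17] C. Fefferman, "The multiplier problem for the ball," *Annals of Mathematics*, vol. 94, pp. 330–336, 1971.

[18] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Systems & Control Letters*, vol. 11, pp. 271–275, 1988.

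[19] F. E. Browder, *Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces*, Proceedings of Symposia in Pure Mathematics, vol. 18, part 2, American Mathematical Society, 1976.

[20] G. Bourdaud and Y. Meyer, "Fonctions qui opèrent sur les espaces de Sobolev," *Journal of Functional Analysis*, vol. 97, pp. 351–360, 1991.

[21] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, American Mathematical Society, 2000.
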